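# Perfect Simulation for Stationary Distributions of McKean–Vlasov SDEs: A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a stationary distribution of a McKean–Vlasov stochastic differential equation can be sampled exactly at finite expected cost. The equations are uniformly elliptic and confining on $\mathbb R^d$, with drift and diffusion locally Lipschitz in the state and analytic in the interaction term. If the linearized stationary equation has no nonzero solution, we construct an exact sampler whose running time has an exponential moment. No contraction, gradient structure, uniqueness or stability is required. If the linearized equation has a nonzero solution, then every sampler that remains correct under small perturbations of the interaction has infinite expected running time. For the Curie–Weiss model, unbiased estimation with finite variance and finite expected cost is possible at every coupling except the critical one.

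## 1. Introduction

This article concerns the McKean–Vlasov stochastic differential equation (MVSDE)

$$dX_t=a\big(X_t,\bar\xi(X_t,\mu_t)\big)dt+b\big(X_t,\bar\xi(X_t,\mu_t)\big)dW_t,\qquad \bar\xi(x,\mu)=\int\xi(x,y)\,\mu(dy).\tag{1.1}$$

Here $W$ is a Brownian motion in $\mathbb R^d$, $\mu_t$ is the law of $X_t$, and $\xi:\mathbb R^{2d}\to\mathbb R^k$ is an interaction kernel. The stationary distributions of (1.1) describe equilibria of large interacting systems. They solve a nonlinear Fokker–Planck equation, and there may be several of them.

Monte Carlo approximations of these distributions [1, 12, 19] are biased by a time step, a finite horizon or a finite number of particles. Deterministic Newton methods [6, 11] also find unstable equilibria, but only approximately. Awadelkarim, Chada and Jasra [2] proposed to remove the bias by the randomization of Rhee and Glynn [26], under a global contraction condition. They conjecture finite variance for a choice of parameters whose expected cost is infinite, and they leave both finite variance and finite cost open. Their first example, the Curie–Weiss model, is not contractive and has a phase transition.

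Their work raises a general question: *which stationary distributions can be computed without bias at finite expected cost?* We answer it for the strongest form of unbiasedness, which is an exact draw.

Exact simulation of ordinary diffusions on a finite horizon was developed in [5, 9]. Blanchet, Jin and Liu [8] recently achieved finite expected cost for elliptic equations with bounded coefficients. These methods, like coupling from the past [25], start from known dynamics. In (1.1) the dynamics depend on the distribution to be sampled.

### 1.1 Contributions

Call a stationary distribution *nondegenerate* if the stationary equation, linearized around it, has only the zero solution.

- Every nondegenerate stationary distribution can be sampled exactly, with exponential tails for the total cost (Theorem 3.1). This includes unstable equilibria, non-gradient drifts and law-dependent noise.
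- At a degenerate stationary distribution, the cost of exact sampling has no moment of order $3/4$ (Theorem 3.2). Finite expected cost is therefore equivalent to nondegeneracy.
- For elliptic equations that are analytic in the interaction term, this settles the problem of obtaining finite variance and finite cost in the contractive setting of [2] (Corollary 4.1).
- For the Curie–Weiss model, that problem has a solution if and only if the coupling is not critical (Theorem 4.2).

To our knowledge, no exact sampler of finite expected cost was previously available for stationary distributions of (1.1), even under contraction.

Section 2 describes the method, and Section 3 states the results and credits the ideas behind them. Section 4 treats two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Method

### 2.1 Overview of the Method and the Notation

We turn the stationary equation into an integral equation and compute one approximate solution. A subcritical branching process then estimates the remaining error without bias, and this estimate drives a rejection sampler.

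Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $A=\frac12bb^\top$. For a signed measure or density $u$, write $\Xi u=\bar\xi(\cdot,u)$. For a *field* $f:\mathbb R^d\to\mathbb R^k$, set

$$\mathcal L_f\phi(x)=A(x,f(x)):\nabla^2\phi(x)+a(x,f(x))\cdot\nabla\phi(x).$$

The drift grows like $|x|^q$ for some $q\ge1$. A *stationary distribution* is a probability measure $\pi$ with finite $q$th moment such that $\int\mathcal L_{\Xi\pi}\phi\,d\pi=0$ for all $\phi\in C_c^\infty$.

The method uses small constants $\gamma,r_0$ and a large integer $\Lambda$, all fixed in Appendix A. Put

$$V(x)=\exp(-\gamma\langle x\rangle^{q+1}),\qquad r(y)=r_0\langle y\rangle^{-q},\qquad \tilde u=u/V.$$

Let $\mathcal E$ be the space of complex Borel functions with $\|u\|=\sup|\tilde u|<\infty$. Let $\nu$ be the probability density proportional to $|x|^{1/2-d}e^{-\sqrt{|x|}}$. Under $\nu$, the variable $\sqrt{|x|}$ is exponential and the direction is uniform.

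### 2.2 A Mean Value Equation for the MVSDE

For a positive definite matrix $\mathsf A$, let $s=(v^\top\mathsf A^{-1}v)^{1/2}$ and $w=(1-|v|^2)_+$, and define

$$j(s)=\frac{s^{1-d}(1+\sqrt s)^{-\Lambda}}{|S^{d-1}|\sqrt{\det\mathsf A}},\qquad \Gamma(s)=\int_s^\infty j(t)\,dt,\qquad G_{\mathsf A}(v)=w^2\,\Gamma(s).$$

The substitution $t=\tau^2$ shows that $\Gamma$ is an elementary function.

For $0<|v|<1$ and $\zeta=(z_1,z_2)\in\mathbb C^{2k}$, write $x=y+r(y)v$ and $z=z_1+|v|^{1/2}z_2$. Define

$$H(y,v;\zeta)=|v|^{d-1/2}\Big[A(x,z):\nabla^2G_{A(y,z_1)}(v)+r(y)\,a(x,z)\cdot\nabla G_{A(y,z_1)}(v)\Big],$$

$$\zeta_f(y,v)=\Big(f(y),\frac{f(x)-f(y)}{|v|^{1/2}}\Big),\qquad \mathcal K_fu(y)=\int_{|v|<1}H\big(y,v;\zeta_f(y,v)\big)\,u(x)\,|v|^{1/2-d}dv.$$

We will show that $\mathcal K_f$ is a positive operator, and that stationary densities are fixed points of

$$F(p)=\mathcal K_{\Xi p}\,p+\Big(1-\int p\Big)V^2.$$

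This identity is exact and replaces time discretization.

### 2.3 Overall Strategy

Let $\mathcal C$ be the set of probability densities with $p\le2C_0V^2$ and $\int\langle y\rangle^qp\le m_0+1$, where $C_0,m_0$ are the a priori bounds of Appendix A. Call $p_0\in\mathcal C$ *polygonal* if both inequalities are strict and $p_0$ is continuous, compactly supported and piecewise multilinear on a dyadic grid, with rational nodal values. Put

$$D=DF(p_0),\qquad \Delta=F(p_0)-p_0,\qquad Q(u)=F(p_0+u)-F(p_0)-Du.$$

When $I-D$ is invertible, $p_0+u$ is a fixed point of $F$ exactly when

$$u=(I-D)^{-1}\big(\Delta+Q(u)\big).\tag{2.1}$$

The right side has no term linear in $u$. This is why the recursion below terminates however strong the interaction is.

The inversion reduces to that of a finite matrix. Lemma A.2 supplies grid points $y_i$ and hat functions $\ell_i$. Write $\mathsf Ru=(\tilde u(y_i))_i$, $\mathsf Ec=V\sum_ic_i\ell_i$ and $\Pi=\mathsf E\mathsf R$. The operator $D_1=(I-\Pi)D$ has norm less than one. With $N=(I-D_1)^{-1}$ and $\mathsf M=\mathsf RDN\mathsf E$, we have $I-D=(I-D_1)(I-N\mathsf E\mathsf RD)$. Hence $I-D$ is injective if and only if the matrix $I-\mathsf M$ is invertible, and then

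$$(I-D)^{-1}=N+N\mathsf E(I-\mathsf M)^{-1}\mathsf RDN.\tag{2.2}$$

A *candidate* is a pair $(p_0,\kappa)$ with $p_0$ polygonal and $\kappa$ a positive integer. It is a *certificate* if

$$\|(I-\mathsf M)^{-1}\|<\kappa,\qquad\|\Delta\|<c_2\kappa^{-2}.\tag{2.3}$$

We then set $\delta=c_1/\kappa$. The small constants $c_1,c_2$ are fixed in Appendix B.

A *probe of weight $B$* for an operator $S$ on $\mathcal E$ is a procedure that, given $y$, returns a random pair $(\mathsf w,X)$ with

$$|\mathsf w|\le B,\qquad\mathbb E[\mathsf w\,\tilde u(X)]=\widetilde{Su}(y)\quad\text{for all }u\in\mathcal E.$$

The following algorithms start from a certificate. Their ingredients are built in Appendix B.

**Algorithm 1** (an estimate $\hat u(y)$ of $\tilde u(y)$, where $u$ solves (2.1)).

1. Draw $(\mathsf w,X)$ from a probe for $(I-D)^{-1}$ at $y$.
2. Draw an unbiased estimate $\hat\Delta$ of $\tilde\Delta(X)$.
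3. With probability $3/4$, return $\mathsf w\hat\Delta$.
4. Otherwise draw the estimate $\hat Q$ of Lemma B.4 at $X$, answering each of its calls by an independent run of Algorithm 1. Return $\mathsf w(\hat\Delta+4\hat Q)$.

**Algorithm 2** (a coin with mean $\tilde p(y)/(2C_0+1)$, where $p=p_0+u$). Let $R$ be the radius in Lemma A.1.

1. While $|y|>R$, draw $(\mathsf w,X)$ from a probe for $\mathcal K_{\Xi p}$ at $y$, with $0\le\mathsf w<1$. With probability $1-\mathsf w$ return $0$, and otherwise set $y=X$.
2. Run Algorithm 1 at $y$. Return $1$ with probability $(\tilde p_0(y)+\hat u(y))/(2C_0+1)$, and $0$ otherwise.

**Algorithm 3** (the sampler). Fix $C_V\ge\sup V/\nu$.

1. Draw $Y\sim\nu$.
2. With probability $V(Y)/(C_V\nu(Y))$, run Algorithm 2 at $Y$, and output $Y$ if it returns $1$.
3. If nothing was output, go back to step 1.

## 3. Theoretical Results

### 3.1 Notation

We use the real-number model of computation. Arithmetic, comparisons, integer parts, elementary functions, uniform random numbers and point evaluations of $a,b,\xi$ each cost one unit. The total cost is $T$. This is essentially the model of [8], except that the second argument of $a$ and $b$ may be complex.

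We write $\|f\|_{\rm Lip}$ for the larger of the supremum norm and the Lipschitz constant.

### 3.2 Assumptions

Fix $d,k,q$ and $L\ge1$. Let $\mathcal Z\subset\mathbb C^k$ be the open $1/L$-neighbourhood of the convex hull of the range of $\xi$. The class $\Theta(L)$ consists of the models $\theta=(a,b,\xi)$ satisfying the following.

**(A1)** The kernel $\xi$ is locally Lipschitz, and $|\xi(x,y)|^2+|\nabla\xi(x,y)|\le L\langle y\rangle^q$.

**(A2)** On $\mathbb R^d\times\mathcal Z$, the functions $a,b$ are locally Lipschitz in $x$, holomorphic in $z$ and real for real $z$. Moreover,

$$\langle x\rangle^{-q}(|a|+|\nabla_xa|)+|b|+|\nabla_xb|\le L\langle z\rangle^L.$$

**(A3)** For real $z\in\mathcal Z$,

$$A(x,z)\ge I/L,\qquad x\cdot a(x,z)+\operatorname{tr}A(x,z)\le L\langle z\rangle^2-|x|^{q+1}/L.$$

Analyticity is automatic when the coefficients are affine in the law. Since $L$ is arbitrary, the interaction need not be small.

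Let $\dot{\mathcal L}_f\phi(x)\in\mathbb R^k$ be the gradient in $z$ of $A(x,z):\nabla^2\phi+a(x,z)\cdot\nabla\phi$ at $z=f(x)$.

**Definition.** A stationary distribution $\pi$, with $f=\Xi\pi$, is *degenerate* if some nonzero signed measure $u$, of total mass zero and with all moments finite, satisfies

$$\int\mathcal L_f\phi\,du+\int\dot{\mathcal L}_f\phi\cdot\Xi u\,d\pi=0\qquad\text{for all }\phi\in C_c^\infty.\tag{3.1}$$

A lower bound must exclude algorithms that have the answer built in. For $\theta\in\Theta(L)$ and $0<\epsilon\le1/(4L)$, define

$$\mathcal N_\epsilon(\theta)=\{(a,b,\xi+\chi):\|\chi\|_{\rm Lip}\le\epsilon\}\subset\Theta(4L).$$

A sampler is *sound* on a set of models if, for each of them, the law of its output is zero or is dominated by a stationary distribution of that model. A sound sampler may fail to stop, in which case its output law has mass less than one.

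### 3.3 Main Results

**Theorem 3.1.** *There are procedures, depending only on $d,k,q,L$, with the following properties for every $\theta\in\Theta(L)$.*

*(a) A deterministic test, given a candidate, stops if and only if the candidate is a certificate.*

*(b) Given a certificate, exactly one stationary density $p$ satisfies $\|p-p_0\|\le\delta$. Algorithm 3 returns an exact draw from $p$, and $\mathbb P(T>t)\le Ce^{-ct}$. The constants depend only on the class and the certificate.*

*(c) Every nondegenerate stationary distribution is obtained from some certificate.*

The candidates are countable, so their tests can be interleaved. Every nondegenerate equilibrium is thus certified after a finite deterministic computation, without prior knowledge of its location or conditioning.

If $Y$ is the output and $\pi(\varphi^2)<\infty$, then $\varphi(Y)$ is an unbiased estimator with finite variance and finite expected cost. Root mean square error $\varepsilon$ costs $O(\varepsilon^{-2})$, with no regularity required of $\varphi$.

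**Theorem 3.2.** *Let $\pi$ be a degenerate stationary distribution of $\theta\in\Theta(L)$, and let $0<\epsilon\le1/(4L)$.*

*(a) If a sampler is sound on $\mathcal N_\epsilon(\theta)$ and has output law $\pi$ under $\theta$, then*

$$\mathbb E_\theta\big[T^{\frac12+\frac1{4d}}\big]=\infty.$$

*(b) For each $\theta'\in\mathcal N_\epsilon(\theta)$ choose a stationary distribution $\pi_{\theta'}$, with $\pi_\theta=\pi$. Let $\alpha>4d/(2d-1)$. For some $\varphi\in C_c^\infty$, no algorithm returns a number $Z$ such that*

$$\mathbb E_{\theta'}Z=\pi_{\theta'}(\varphi)\ \text{ for all }\theta',\qquad\sup_{\theta'}\mathbb E_{\theta'}|Z|^\alpha<\infty,\qquad\mathbb E_\theta T<\infty.\tag{3.2}$$

**Corollary 3.3.** *For a stationary distribution $\pi$ of $\theta\in\Theta(L)$, the following are equivalent.*

1. *$\pi$ is nondegenerate.*
2. *On some $\mathcal N_\epsilon(\theta)$, one algorithm returns exact draws from stationary distributions $\pi_{\theta'}$, with $\pi_\theta=\pi$ and $\sup_{\theta'}\mathbb E_{\theta'}e^{cT}<\infty$ for some $c>0$.*
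3. *A sampler that is sound on some $\mathcal N_\epsilon(\theta)$ draws from $\pi$ under $\theta$ in finite expected time.*
4. *For some $\epsilon$ and some choice of $\pi_{\theta'}$ with $\pi_\theta=\pi$, condition (3.2) can be met with $\alpha=5$ for every $\varphi\in C_c^\infty$.*

*Proof.* Assume 1, and apply Theorem 3.1 in $\Theta(4L)$. By Lemma A.1(a), replacing $\xi$ by $\xi+\chi$ changes $F$ near $p_0$ by $O(\|\chi\|_{\rm Lip})$. The same then holds for $\Delta$, $D$ and $\mathsf M$. The strict inequalities (2.3) persist for small $\chi$, which gives 2. Statement 2 implies 3 and 4, and each of these implies 1 by Theorem 3.2. ∎

Degeneracy prevents finite expected cost, but it need not prevent termination.

**Proposition 3.4.** *There is a sampler, sound on $\Theta(L)$, that stops almost surely whenever the model has exactly one stationary distribution.*

### 3.4 Discussion

Several ingredients have precedents.

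- Levi functions with nonnegative mean value kernels underlie random walks on ellipsoids for linear elliptic problems [16]. Freezing the diffusion matrix at the terminal point is the classical parametrix device, also used in [8].
- Branching representations of nonlinear equations [20] usually require small data. Here the smallness comes from a Newton–Kantorovich step, as in computer-assisted existence proofs [23].
- Lemma B.1 is a version of the randomized Taylor expansion [7]. The link between analyticity and exponential tails is familiar from Bernoulli factories [22].
- Proposition 3.4 follows the density approximation approach of [14].
- Hidden bumps and random signs are standard in lower bounds for integration and linear integral equations [3, 18]. We combine them with the singular response of a degenerate equilibrium. The outcome parallels the infinite expected coding volume of the critical Ising model [4].

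The construction uses grids, so its constants can be exponential in $d$ or worse. Our results concern complexity in fixed dimension, and we make no claim of practical efficiency.

## 4. Examples

We revisit the theoretical setting and the first example of [2]. The proofs are in Appendix C.

### 4.1 Contractive Equations

In [2], the assumptions are used through a dissipativity inequality. With $a_\mu(x)=a(x,\bar\xi(x,\mu))$, and $b_\mu$ defined likewise, it gives constants $\lambda_1>\lambda_2\ge0$ such that

$$2(a_\mu(x)-a_{\mu'}(x'))\cdot(x-x')+|b_\mu(x)-b_{\mu'}(x')|^2\le-\lambda_1|x-x'|^2+\lambda_2\mathcal W_2(\mu,\mu')^2.\tag{4.1}$$

Here $\mathcal W_2$ is the Wasserstein distance, and matrices carry the Frobenius norm.

**Corollary 4.1.** *Let $\theta\in\Theta(L)$ satisfy (4.1), with $a,b,\xi$ globally Lipschitz in their real arguments. Its stationary distribution is unique and nondegenerate. Hence it can be sampled exactly, with exponential tails for the cost.*

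### 4.2 Curie–Weiss Model

For $\beta,K,\sigma>0$, consider

$$dX_t=\beta(-X_t^3+X_t+K\,\mathbb E[X_t])\,dt+\sigma\,dW_t.$$

This model belongs to $\Theta(L)$ for some $L$, with $q=3$ and $\xi(x,y)=y$. Its phase transition was analysed by Dawson [13]. The stationary densities are

$$p^m(x)\propto\exp\Big\{\frac{2\beta}{\sigma^2}\Big(\frac{x^2}2-\frac{x^4}4+Kmx\Big)\Big\},\qquad\text{where } m=\Phi(m):=\int x\,p^m(x)\,dx.$$

The critical coupling is $K_c=\sigma^2/(2\beta\int x^2p^0)$.

**Theorem 4.2.** *(a) For $K<K_c$ there is one stationary distribution, and for $K>K_c$ there are three. All of them are nondegenerate, so Theorem 3.1 applies to each.*

*(b) For $K=K_c$ the stationary distribution is unique and degenerate. Fix $\epsilon$. There is $c>0$ with the following property for all large $n$. If an algorithm has expected cost at most $n$ throughout $\mathcal N_\epsilon(\theta)$, then on some model in this set, with probability at least $1/4$, its output is at distance at least $cn^{-1/3}$ from the mean of every stationary distribution.*

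Averaging an unbiased estimator with bounded variance and bounded expected cost would give the rate $n^{-1/2}$. So no such estimator of the stationary mean exists on any $\mathcal N_\epsilon(\theta)$ at $K=K_c$.

## 5. Conclusion

Within the class (A1)–(A3), a stationary distribution can either be sampled exactly with exponential tails for the cost, or it cannot be sampled in finite expected time at all. The linearized equation decides between the two cases. Three questions remain open.

- The dependence on the dimension may be polynomial under suitable structural assumptions.
- Our assumptions exclude degenerate noise, as in the neuron model of [2], and finite smoothness in the interaction term.
- Theorem 3.2(b) requires a moment of order above $4d/(2d-1)$. We have proved impossibility under a variance bound alone only for the Curie–Weiss model.

## Appendix A. The Mean Value Equation

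In Appendices A and B, $C$ and $c$ are *class constants*, depending only on $d,k,q,L$, unless stated otherwise.

We use the following facts from [10, Chapters 1, 2, 4 and 5]. Suppose that the diffusion matrix of an operator $\mathcal L$ is bounded, Lipschitz and uniformly elliptic, that its drift is locally Lipschitz, and that $\mathcal L|x|^2\to-\infty$. Then $\mathcal L^*p=0$ has a unique probability solution. It has a positive continuous density and is the invariant law of the diffusion. If $U\in C^2$ tends to $+\infty$ and $\mathcal LU\le C-U_1$ with $U_1\ge0$, then $\int U_1p\le C$.

Let $\pi$ be stationary and put $m=\int\langle y\rangle^qd\pi$. Then $|\Xi\pi|^2\le Lm$. Taking $U=|x|^2$ gives $\int|x|^{q+1}d\pi\le L^2(1+Lm)$. By Young's inequality, $m\le m_0$ for a class constant $m_0$.

Call a real field $f$ *admissible* if $\|f\|_{\rm Lip}\le L(m_0+1)+1$ and its values lie within $1/(2L)$ of the convex hull of the range of $\xi$. Write $A_f(x)=A(x,f(x))$ and $a_f(x)=a(x,f(x))$. Cauchy's estimates give

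$$A_f\ge I/L,\quad\|A_f\|_{\rm Lip}\le C,\quad|a_f|+|\nabla a_f|\le C\langle x\rangle^q,\quad x\cdot a_f\le C-|x|^{q+1}/L.\tag{A.1}$$

Let $p_f$ be the invariant density of $\mathcal L_f$.

**Lemma A.1.** *The constants $\Lambda,r_0,\gamma$ and class constants $\tau_0,R,C_0$ and $\rho<1$ can be chosen so that the following hold for every admissible $f$.*

*(a) $H(y,v;\zeta_f(y,v))\ge c$. Moreover, $H(y,v;\cdot)$ is holomorphic and bounded by $C$ on the ball of radius $\tau_0$ about $\zeta_f(y,v)$.*

*(b) $p_f=\mathcal K_fp_f$.*

*(c) $\mathcal K_fV(y)\le\rho V(y)$ for $|y|\ge R$.*

*(d) $p_f\le C_0V^2$, and on each compact set $p_f$ has a positive lower bound that is uniform over the class.*

*(e) If $g$ is complex with $\|g\|_{\rm Lip}\le\tau_0/4$, and $|y-y'|\le1$, then*

$$|\widetilde{\mathcal K_{f+g}u}(y)-\widetilde{\mathcal K_{f+g}u}(y')|\le C\langle y\rangle^C|y-y'|^{1/3}\|u\|.$$

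*Proof.* Take $r_0,\gamma\le1$. For $|x-y|\le Cr(y)$, the values of $\langle\cdot\rangle$, $r$ and $V$ at $x$ and $y$ are comparable.

(a) Let $I/L\le\mathsf A\le CI$, so that $s\asymp|v|$. As a function of $v$, $\Gamma$ satisfies $\mathsf A\nabla\Gamma=-jv/s$ and $\mathsf A:\nabla^2\Gamma=\Lambda j/(2\sqrt s(1+\sqrt s))$. For $0<|v|<1$, it follows that

$$\mathsf A:\nabla^2G_{\mathsf A}=wj\Big[\frac{\Lambda w}{2\sqrt s(1+\sqrt s)}+\frac{8|v|^2}s\Big]+8\Gamma\,v^\top\mathsf Av-4w\Gamma\operatorname{tr}\mathsf A.\tag{A.2}$$

The bracket is at least $c|v|^{-1/2}$, with $c$ independent of $\Lambda\ge3$. Also $0<\Gamma\le2(1+\sqrt s)^2j/(\Lambda-2)$. Fix $\Lambda$ so large that the last term of (A.2) is at most half the first in absolute value. Near $|v|=1$ the middle term is bounded below. Thus

$$c|v|^{1/2-d}\le\mathsf A:\nabla^2G_{\mathsf A}\le C|v|^{1/2-d}.$$

Direct differentiation gives $|\nabla^iG_{\mathsf A}|\le C|v|^{2-d-i}$ for $i=1,2,3$. Identity (A.2) and the upper bounds extend to complex symmetric matrices near these $\mathsf A$, with $\Gamma(s)=\int_0^\infty j(s+t)\,dt$.

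At $\zeta=\zeta_f$, the bracket defining $H$ differs from (A.2), taken with $\mathsf A=A_f(y)$, by at most

$$|A_f(x)-A_f(y)|\,|\nabla^2G_{\mathsf A}|+r(y)|a_f(x)|\,|\nabla G_{\mathsf A}|\le Cr_0|v|^{1-d}.$$

Choosing $r_0$ small gives the lower bound. For complex $\zeta$ within a small distance $\tau_0$ of $\zeta_f$, we have $|A(x,z)-A(y,z_1)|\le C|v|^{1/2}$. The same decomposition then gives $|H|\le C$.

(b) Fix $y$, write $r=r(y)$, and put $\phi_y(x)=r^{2-d}G_{A_f(y)}((x-y)/r)$. Then $\mathcal K_fu(y)=\int_{x\ne y}u\,\mathcal L_f\phi_y$. On $\{s<t\}$, replace $\Gamma(s)$ by $\Gamma(t)+j(t)(t^2-s^2)/(2t)$. The resulting function $\phi_y^t$ is $C^{1,1}$ with compact support, so mollification gives $\int p_f\mathcal L_f\phi_y^t=0$.

Work in the variable $v$. On $\{s<t\}$ the leading term is the constant $-d\,j(t)/t$, whose integral over this set is $-(1+\sqrt t)^{-\Lambda}$. All other terms are $O(t^{1-d})$ on a set of volume $O(t^d)$. Hence, for every continuous $u$,

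$$\int u\,\mathcal L_f\phi_y^t\longrightarrow\mathcal K_fu(y)-u(y)\qquad(t\to0).\tag{A.3}$$

This proves (b).

(c) Freeze both coefficients of $\mathcal L_f$ at $y$, obtaining $\mathcal L^y$. By (A.1), this changes $\mathcal K_fV(y)$ by at most $Cr(y)V(y)$. Applying (A.3) to $\mathcal L^y$ and integrating by parts gives

$$\mathcal K_fV(y)\le(1+Cr(y))V(y)+\int\phi_y\,(\mathcal L^y)^*V.$$

With $U=\langle x\rangle^{q+1}$, on the support of $\phi_y$ we have

$$\frac{(\mathcal L^y)^*V}V=\gamma^2\nabla U^\top A_f(y)\nabla U-\gamma A_f(y):\nabla^2U+\gamma a_f(y)\cdot\nabla U\le(C\gamma^2-c\gamma)\langle y\rangle^{2q}+C\langle y\rangle^{q-1}.$$

Fix $\gamma$ small. For large $|y|$, the right side is at most $-c\langle y\rangle^{2q}$. Since $\phi_y\ge0$, $\int\phi_y\ge c\langle y\rangle^{-2q}$ and $r(y)\to0$, part (c) follows.

(d) If $\gamma$ was chosen small enough, the same calculation gives $\mathcal L_fV^{-3}\le C-V^{-3}$. Thus $\int V^{-3}p_f\le C$. By Young's inequality, the $(2d+1)$-fold convolution of $|v|^{1/2-d}1_{|v|\le C}$ is bounded. Iterating (b) therefore yields

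$$p_f(y)\le Cr(y)^{-d}\int_{|x-y|\le Cr(y)}p_f\le C\langle y\rangle^{qd}V(y)^3\le C_0V(y)^2.$$

Parts (a) and (b) also give $p_f(y)\ge c\int_{|x-y|<r(y)}p_f$. Half the mass lies in a fixed ball, so finitely many applications of this inequality give the lower bound on any compact set.

(e) The kernel acting on $\tilde u$ is supported in $|x-y|<r(y)$. There it is bounded by $C\langle y\rangle^C|x-y|^{1/2-d}$, and its gradient in $y$ is bounded by $C\langle y\rangle^C|x-y|^{-d-1}$. Put $t=|y-y'|$. For $t\ge cr(y)^{3/2}$ the claim follows from boundedness. Otherwise, split the integral into the ball $|x-y|\le2t^{2/3}$, the shell $\big||x-y|-r(y)\big|\le Ct$, and the rest. Each part contributes at most $C\langle y\rangle^Ct^{1/3}\|u\|$. ∎

All stationary densities thus belong to $\mathcal C$. Since $\|\Xi u\|_{\rm Lip}\le C\|u\|$, there is a class constant $\tau$ such that $F$ is holomorphic and bounded by $C$ on the ball $B(p_0,\tau)\subset\mathcal E$, for every $p_0\in\mathcal C$. We choose $\tau$ so that $\Xi p$ is admissible for real $p$ in this ball. By Cauchy's formula, the estimate in (e) also holds for $DF(p_0)$.

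**Lemma A.2.** *(a) There are a finite grid and $\rho_1<1$, depending only on the class, such that $\|(I-\Pi)S\|\le\rho_1$ whenever $S=\mathcal K_f$ with $f$ admissible, or $S=DF(p_0)$ with $p_0\in\mathcal C$.*

*(b) A real $p\in B(p_0,\tau)$ satisfies $F(p)=p$ if and only if it is a stationary density.*

*(c) If $p$ is a nondegenerate stationary density, then $I-DF(p)$ is injective.*

*Proof.* (a) With $f_0=\Xi p_0$, we have

$$DF(p_0)u=\mathcal K_{f_0}u+\frac d{dt}\Big|_{t=0}\mathcal K_{f_0+t\Xi u}\,p_0-\Big(\int u\Big)V^2.\tag{A.4}$$

The last two terms are bounded by $C\|u\|V^2$. Let $\|u\|\le1$ and $g=\widetilde{Su}$. Then $|g|\le(1+\rho)/2$ outside a fixed ball. Choose tensor-product hat functions with $\sum\ell_i\le1$ everywhere and $\sum\ell_i=1$ on that ball. Then

$$\Big|g(y)-\sum_i\ell_i(y)g(y_i)\Big|\le\frac{1+\rho}2+\sum_i\ell_i(y)|g(y)-g(y_i)|.$$

By Lemma A.1(e), the last sum is at most $(1-\rho)/4$ on a fine enough grid.

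(b) Put $\mathcal B_fu=u-\mathcal K_fu+(\int u)V^2$, so that $\mathcal B_fp_f=V^2$. We first show that $\mathcal B_f$ is injective.

Suppose $\mathcal B_fu=0$. We may assume that $u$ is real and $\int u\ge0$. Then $u$ is continuous and $u\le\mathcal K_fu$. Let $t=\max_{|y|\le R}u/p_f$ and $u_1=u-tp_f$. We have $u_1\le\mathcal K_fu_1$ everywhere and $u_1\le0$ on $|y|\le R$. Lemma A.1(c) gives $\|(u_1)_+\|\le\rho\|(u_1)_+\|$, so $u_1\le0$.

The zero set of $u_1$ is closed and nonempty. It is also open, because the kernel is strictly positive. Hence $u=tp_f$, and $\mathcal B_fu=tV^2$ forces $t=0$.

By (a), $\mathcal B_f$ is a finite-rank perturbation of an invertible operator, so it is invertible. Finally, $F(p)=p$ means $\mathcal B_{\Xi p}p=V^2$, that is, $p=p_{\Xi p}$.

(c) Let $DF(p)u=u$ with $u$ real, and put $f_t=\Xi(p+tu)$. The map $t\mapsto p_{f_t}=\mathcal B_{f_t}^{-1}V^2$ is differentiable in $\mathcal E$. Its derivative $\dot p$ at zero satisfies $\mathcal B_{f_0}\dot p=\frac d{dt}|_{t=0}\mathcal K_{f_t}p$. By (A.4), $u$ satisfies the same equation, so $u=\dot p$. Differentiating $\int p_{f_t}=1$ and $\int p_{f_t}\mathcal L_{f_t}\phi=0$ shows that $u$ has mass zero and solves (3.1). Therefore $u=0$. ∎

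Call $u\in\mathcal E$ *regular* if, for a known constant $C'$,

$$|\tilde u|\le C'V,\qquad|\tilde u(y)-\tilde u(y')|\le C'\langle y\rangle^{C'}|y-y'|^{1/3}\quad\text{for }|y-y'|\le1.$$

Then $\tilde u$ has a known modulus of continuity on $\mathbb R^d$. The operators $\mathcal K_f$, $D$ and $\Pi$ preserve regularity. The elements of $F(\mathcal C)$ are regular with a class constant, so $F(\mathcal C)$ is precompact in $\mathcal E$.

## Appendix B. Construction of the Sampler

### B.1 Unbiased Estimators with Small Range

A procedure is *fast* if its cost has an exponential moment, uniformly in its input. Suppose that a procedure is fast when each subroutine call is charged one unit, and that its subroutines are fast. Then it is fast. Indeed, successive conditioning gives

$$\mathbb P(T>t)\le\mathbb P(\text{more than }\varepsilon t\text{ steps})+C^{\varepsilon t}e^{-ct},$$

with constants depending on the subroutines, and we take $\varepsilon$ small. All calls use fresh randomness. Estimators of real quantities are replaced by their real parts.

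**Lemma B.1.** *Let $\Psi$ be holomorphic and bounded by $B$ near the closed ball of radius $R'$ about $\zeta^\circ$. Let $Z_1,Z_2,\dots$ be i.i.d. with $|Z_i|\le\varepsilon\le R'/(2e)$. Independently draw $n\ge1$ with probability $2^{-n}$, and $\omega_1,\dots,\omega_n$ uniformly on the unit circle. With $t=R'/(n\varepsilon)$, the variable*

$$\hat\Psi=\Psi(\zeta^\circ)+\frac{2^n}{n!\,t^n}\,\bar\omega_1\cdots\bar\omega_n\,\Psi\Big(\zeta^\circ+t\sum_{i\le n}\omega_iZ_i\Big)$$

*has mean $\Psi(\zeta^\circ+\mathbb EZ_1)$ and satisfies $|\hat\Psi-\Psi(\zeta^\circ)|\le2eB\varepsilon/R'$.*

*Proof.* The second term is bounded by $B(2e\varepsilon/R')^n$, because $n^n/n!\le e^n$. Its average over the $\omega_i$ is $2^nD^n\Psi(\zeta^\circ)[Z_1,\dots,Z_n]/n!$. Averaging over the $Z_i$ and over $n$ gives the Taylor series. ∎

A bounded function $g(\iota)$ of an input $\iota$ is *tame* if, for every tolerance $\varepsilon>0$:

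- a deterministic procedure of bounded cost returns a value $g^\circ$;
- a fast procedure returns $\hat g$ with $\mathbb E\hat g=g(\iota)$ and $|\hat g-g^\circ|\le\varepsilon$.

A kernel $h(\iota,x)$ with $\sup_\iota\int|h(\iota,x)|\,dx<\infty$ is *tame* if, for every $\varepsilon>0$:

- a deterministic procedure of bounded cost returns a step function $h^\circ$, on boundedly many boxes of bounded diameter;
- it also returns an envelope $\mathsf e\ge0$ of known mass at most $\varepsilon$, which can be evaluated and sampled from at bounded cost;
- given $x$, a fast procedure returns $\hat h(x)$ with mean $h(\iota,x)$ and $|\hat h(x)-h^\circ(x)|\le\mathsf e(x)$.

These bounds may depend on $\varepsilon$ and on the candidate, but not on $\iota$ or the model. Vector-valued objects are treated coordinatewise. Tame kernels are preserved by finite linear combinations with bounded explicit coefficients, and by the substitution $x=y+r(y)v$.

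**Lemma B.2.** *(a) Sums and products of tame functions are tame. If $g$ is tame, so is $\Psi(\iota,g(\iota))$, provided that $\Psi$ can be evaluated at bounded cost and $\Psi(\iota,\cdot)$ is holomorphic and uniformly bounded on a ball of fixed radius about $g(\iota)$.*

*(b) Let $g(\iota,x)$ be tame. Suppose it has a known modulus of continuity in $x$, uniform in $\iota$, on each compact subset of $\{|x|\ne0,1\}$. Then $g\nu$ is a tame kernel.*

*(c) If $h$ is a tame kernel and $g(x)$ is tame with a known modulus of continuity, then $\int h(\iota,x)g(x)\,dx$ is tame.*

*(d) For a real tame kernel, a fast procedure returns $(\mathsf w,X)$ with $\mathbb E[\mathsf wg(X)]=\int hg$ for all bounded $g$, and with $|\mathsf w|\le\int|h|+2\varepsilon$. The weight has the sign of $\hat h(X)$.*

*Proof.* (a) Use independent estimates for sums and products. For $\Psi$, apply Lemma B.1 with centre $g^\circ$ and $Z_i=\hat g_i-g^\circ$.

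(b) Let $S_t=\{|x|<t\}\cup\{\big||x|-1\big|<t\}\cup\{|x|>1/t\}$. Its $\nu$-mass is explicit and tends to zero with $t$. Cover its complement by disjoint small cubes that avoid $S_{t/2}$, and let $\mathsf Q$ be their union. On each cube, let $h^\circ$ be the value of $g^\circ\nu$ at the centre. Put $\hat h=\hat g\nu$ and $\mathsf e=\varepsilon'1_{\mathsf Q}+B\nu1_{S_t}$, where $B$ bounds $|\hat g|$. Choose first $t$, then $\varepsilon'$, and finally the mesh and the tolerance for $g$.

(c) Subdivide the boxes until $g$ has small oscillation on each. Estimate $\int h^\circ g$ by evaluating $\hat g$ at one uniform point of each box. The result is surely close to the quadrature that uses $g^\circ$ at the centres. For $\int(h-h^\circ)g$, draw $X$ with density proportional to $\mathsf e$ and return $(\int\mathsf e)\,\hat g(X)(\hat h-h^\circ)(X)/\mathsf e(X)$. This is surely $O(\varepsilon)$.

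(d) Put $\bar h=|h^\circ|+\mathsf e$, so that $\int\bar h\le\int|h|+2\varepsilon$. Draw $X$ with density proportional to $\bar h$, and set $\mathsf w=(\int\bar h)\,\hat h(X)/\bar h(X)$. ∎

### B.2 The Newton Correction

The kernel of an operator on $\mathcal E$ means its kernel acting on $\tilde u$. The operator norm is then $\sup_y\int|h(y,x)|\,dx$.

**Lemma B.3.** *For polygonal $p_0$, the function $\zeta_0=\zeta_{\Xi p_0}$, the residual $\tilde\Delta$ and the matrix $\mathsf M$ are tame. If $\|(I-\mathsf M)^{-1}\|<\kappa$, then $(I-D)^{-1}$ has a fast probe of weight $C_1\kappa$, where $C_1$ is a class constant.*

*Proof.* We have

$$\zeta_{\Xi u}(y,v)=\int\eta(y,v,x')\,\tilde u(x')\,dx',\qquad\eta(y,v,x')=\zeta_{\xi(\cdot,x')}(y,v)\,V(x').$$

The function $\eta/\nu(x')$ is explicit and bounded by a class constant. It is locally $\frac12$-Hölder in $x'$, uniformly in $(y,v)$, because $\min(|v|,t)/|v|^{1/2}\le t^{1/2}$. By Lemma B.2(b) and (c), $\zeta_0$ is tame.

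By Lemma B.2(a), $H(y,v;\zeta_0)$ is tame. So is $\nabla_\zeta H(y,v;\zeta_0)$: write it as a Cauchy integral and stratify the circle, as in the proof of Lemma B.2(c).

By (A.1) and Cauchy's estimates, both functions are Lipschitz in $v$ on compact subsets of $\{0<|v|<1\}$, uniformly in $y$. The same holds for $V(x)/V(y)$, $\tilde p_0(x)$ and $\eta/\nu(x')$. Lemma B.2(b) now shows that $\mathcal K_{\Xi p_0}$ has a tame kernel. Hence $\tilde\Delta$ is tame, since $\Delta=\mathcal K_{\Xi p_0}p_0-p_0$.

The second term of (A.4) has kernel

$$h_2(y,x')=\int_{|v|<1}\nabla_\zeta H(y,v;\zeta_0)\cdot\eta(y,v,x')\,\tilde p_0(x)\frac{V(x)}{V(y)}\,|v|^{1/2-d}dv.$$

Apply Lemma B.2(b) and (c) in the variable $v$, with input $(y,x')$. This shows that $h_2/\nu(x')$ is a tame function. It inherits the Hölder continuity of $\eta/\nu$ in $x'$, so $h_2$ is a tame kernel. The third term of (A.4) has the tame kernel $-V(y)V(x')$. Thus $D$, and with it $D_1$, has a tame kernel.

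By Lemma B.2(d), $D$ has a fast probe of weight $C$, and $D_1$ has one of weight $\rho_2=(1+\rho_1)/2<1$. Running probes in succession multiplies their weights, and a random choice between probes gives a probe for a sum. To probe $N=\sum_{n\ge0}D_1^n$, draw $n$ with probability $(1-\rho_2)\rho_2^n$, run $n$ probes for $D_1$, and divide by that probability. This is fast and has weight $1/(1-\rho_2)$.

Every term of $\mathsf M=\sum_n\mathsf RDD_1^n\mathsf E$ is tame, by Lemma B.2(c) and preservation of regularity. The probes estimate the sum over $n\ge n_0$ without bias, with values bounded by $C\rho_2^{n_0}$. Hence $\mathsf M$ is tame.

Finally, $(I-\mathsf M)^{-1}$ is tame by Lemma B.2(a). Its size is a class constant, so choosing a uniformly random entry gives a probe of weight $C\kappa$ for $\mathsf E(I-\mathsf M)^{-1}\mathsf R$. Formula (2.2) completes the proof. ∎

**Lemma B.4.** *There are class constants $\tau_1,C_2$ with the following property. Let $\delta\le\tau_1/2$, and suppose that independent calls return unbiased estimates $\hat u(x)$ of $\tilde u(x)$ with $|\hat u|\le\delta$. Then $\widetilde{Q(u)}(y)$ has an unbiased estimate with $|\hat Q|\le C_2\delta^2$. It makes $n+1$ calls with probability $2^{-n}$, $n\ge1$, and is otherwise fast.*

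*Proof.* Draw $\lambda$ uniformly on the circle $|\lambda|=\tau_1/\delta$, where $\tau_1<\tau$. The affine part of $F$ does not contribute to $Q$. Cauchy's formula for the Taylor remainder gives

$$Q(u)=\mathbb E\,\frac{\mathcal K_{\Xi(p_0+\lambda u)}(p_0+\lambda u)}{\lambda(\lambda-1)}.$$

Draw $v$ with density $|v|^{1/2-d}/c_d$ on the unit ball, and put $x=y+r(y)v$. Use tolerance $\tau_0/100$ for $\zeta_0$, and form independent variables

$$Z_i=\hat\zeta_{0,i}-\zeta_0^\circ+\lambda\,\frac{\eta(y,v,X_i)}{\nu(X_i)}\,\hat u(X_i),\qquad X_i\sim\nu.$$

They satisfy $|Z_i|\le\tau_0/100+C\tau_1\le\tau_0/50$ if $\tau_1$ is small. Lemma B.1, with $R'=\tau_0/2$, gives an estimate $\hat H$ of $H(y,v;\zeta_{\Xi(p_0+\lambda u)})$ that is conditionally unbiased and bounded by $C$. With one more call, return

$$\hat Q=c_d\,\hat H\,\frac{V(x)}{V(y)}\,\frac{\tilde p_0(x)+\lambda\hat u(x)}{\lambda(\lambda-1)}.$$

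This is unbiased and bounded by $C|\lambda|^{-2}$. ∎

### B.3 Proof of Theorem 3.1

(a) The matrix $\mathsf M$ can be computed deterministically to any accuracy. So can $\|\Delta\|$, because $\tilde\Delta$ is tame and $\Delta$ is regular. Refine the approximations until they establish both strict inequalities in (2.3).

(b) We take $c_1\le\min\{1,\tau_1/2,1/(8C_1C_2)\}$ and $c_2=c_1/(8C_1)$. We will decrease $c_1$ finitely many times, in a way that depends only on the class.

*Algorithm 1 is fast.* Its recursion tree is a Galton–Watson tree with mean offspring $\frac14\cdot3<1$. The offspring law has geometric tails, so the total progeny has an exponential moment. The number of calls to fast subroutines is at most a constant times the total progeny.

*Algorithm 1 is unbiased.* Use tolerance $c_2\kappa^{-2}$ for $\hat\Delta$, so that $|\hat\Delta|\le3c_2\kappa^{-2}$. Induction from the leaves gives

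$$|\hat u|\le C_1\kappa\,(3c_2\kappa^{-2}+4C_2\delta^2)\le\delta.$$

Define $u$ by $\tilde u(y)=\mathbb E\hat u(y)$. Then $\|u\|\le\delta$, and conditioning on the first generation shows that $u$ solves (2.1). By Lemma A.2(b), $p=p_0+u$ is a stationary density.

On $\|u\|\le\delta$, the map $Q$ is $C\delta$-Lipschitz. The right side of (2.1) is therefore $CC_1c_1$-Lipschitz there. For small $c_1$, this proves uniqueness.

*The probabilities in Algorithm 2 are valid.* On $|y|\le R$ we have $\tilde p\ge c$ and $|\tilde p_0+\hat u-\tilde p|\le2\delta$. For small $c_1$, it follows that $0\le\tilde p_0+\hat u\le2C_0+1$.

For $|y|>R$, put $f=\Xi p$. Apply the constructions of Lemma B.2(a), (b) and (d) to the kernel of $\mathcal K_f$, with $\varepsilon=(1-\rho)/4$. They need $\zeta_f$ only at one tolerance $\varepsilon_*$. This tolerance is a class constant, since all the bounds and moduli involved are class constants. By Lemma A.1(a), we can also choose it so that every estimate of $H$ is positive.

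Use tolerance $\varepsilon_*/2$ for $\zeta_0$. The variable

$$\hat\zeta_0+\eta(y,v,X)\,\hat u(X)/\nu(X),\qquad X\sim\nu,$$

has mean $\zeta_f$ and lies within $\varepsilon_*/2+C\delta\le\varepsilon_*$ of $\zeta_0^\circ$ when $c_1$ is small. By Lemma A.1(c), we obtain a fast probe with $0\le\mathsf w\le(1+\rho)/2$.

*The output is exact.* The number of steps in Algorithm 2 is dominated by a geometric variable, so that algorithm is fast. Define $p_1$ by letting $\tilde p_1(y)$ be $2C_0+1$ times its success probability. Then $p_1=p$ on $|y|\le R$, and $p_1=\mathcal K_fp_1$ elsewhere. Since $p=\mathcal K_fp$, we get $\|p_1-p\|\le\rho\|p_1-p\|$, so $p_1=p$.

One trial of Algorithm 3 thus has accepted density $p/(C_V(2C_0+1))$. The output has density $p$, the number of trials is geometric, and the sampler is fast.

(c) Let $p$ be nondegenerate. By Lemma A.2(c), $I-\mathsf M$ is invertible at $p_0=p$. Choose $\kappa$ larger than the norm of its inverse. The density $p$ is continuous and at most $C_0V^2$. Truncation, interpolation, rounding and normalization therefore give polygonal densities $p_0\to p$ in $\mathcal E$. Along this sequence $\mathsf M$ converges and $\Delta\to0$. Eventually (2.3) holds and $\|p-p_0\|\le\delta$. ∎

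### B.4 Proof of Proposition 3.4

Stationary densities are regular with a class constant. For each large $j$, we can therefore list finitely many polygonal densities such that every stationary density is within $2^{-j}$ of one of them. Such a member has residual $\|\Delta\|\le C2^{-j}$. Compute the residuals deterministically. Keep every member whose residual is at most $C2^{-j}$, and discard every member whose residual exceeds $2C2^{-j}$. Set

$$\underline p_j=\Big(\min_{p_0\text{ kept}}p_0-2^{-j}V\Big)_+,$$

with $\underline p_j=0$ if nothing is kept. This function lies below every stationary density.

Since $F(\mathcal C)$ is precompact, any sequence of kept members with $j\to\infty$ has a subsequence converging to a fixed point of $F$ in $\mathcal C$. If the stationary density $p$ is unique, it follows that $\underline p_j\to p$ in $\mathcal E$, and hence in $L^1$.

Compute step functions $0=s_0\le s_1\le\cdots$, with $s_j$ below $\max_{i\le j}\underline p_i$ and within $2^{-j}$ of it in $L^1$. Draw a uniform variable $U$, and find the first $j$ with $U<\int s_j$. Output a draw with density proportional to $s_j-s_{j-1}$. The output density is $\lim s_j$, which proves the proposition. ∎

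## Appendix C. Lower Bounds and Examples

Constants may now depend on $\theta$, $\pi$ and $\epsilon$. We use Appendix A for the class $\Theta(4L)$. Let $p$ be the density of $\pi$, and put $f=\Xi p$.

### C.1 The Response of a Degenerate Equilibrium

For $m\ge2$, let $\mathcal X_m$ be the space of continuous functions with finite norm $\sup|\varphi|\langle x\rangle^{-m}$. We have $\mathcal L_f\langle x\rangle^m\le C-c\langle x\rangle^m$. The semigroup $P_t$ of $\mathcal L_f$ is therefore exponentially ergodic in this norm [21]. Consequently $\psi_\varphi=\int_0^\infty(P_t\varphi-\pi(\varphi))\,dt$ satisfies $|\psi_\varphi|\le C\langle x\rangle^m\|\varphi\|_{\mathcal X_m}$. It solves the Poisson equation

$$\mathcal L_f\psi_\varphi=\pi(\varphi)-\varphi$$

in $W^{2,2}_{\rm loc}$ (see [24]). Interior $L^2$ and Schauder estimates [17, Chapters 6 and 9], applied on balls of radius $r(x)$, give two further facts.

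- We have $\|\psi_\varphi\|_{W^{2,2}(B(x,1))}\le C\langle x\rangle^C\|\varphi\|_{\mathcal X_m}$.
- If $\varphi$ is locally Lipschitz with polynomially bounded gradient, then $\psi_\varphi$ is $C^2$ with polynomially bounded derivatives.

All stationary densities are at most $C_0V^2$. Truncation and mollification therefore allow $\psi_\varphi$ as a test function against them.

**Lemma C.1.** *Let $\pi$ be degenerate. There are a cube $\mathsf Q\subset\mathbb R^{2d}$, a unit vector $\mathbf n\in\mathbb R^k$ and finitely many $\varphi_i\in C_c^\infty$ with the following property. Let $\mathsf c\subset\mathsf Q$ be an open cube of small side $h$, and put $\chi=\epsilon\operatorname{dist}(\cdot,\mathbb R^{2d}\setminus\mathsf c)\,\mathbf n$. Then every stationary distribution $\pi'$ of $(a,b,\xi+\chi)$ satisfies*

$$\max_i|\pi'(\varphi_i)-\pi(\varphi_i)|\ge c\,h^{d+1/2}.$$

*Proof. Step 1: an adjoint null vector.* For $\varphi\in\mathcal X_{q+1}$, define

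$$J_\varphi=p\,\dot{\mathcal L}_f\psi_\varphi,\qquad S\varphi(y)=\int J_\varphi(x)\cdot\xi(x,y)\,dx.$$

Then $\|J_\varphi\|_{L^1}\le C\|\varphi\|_{\mathcal X_{q+1}}$. By (A1), $|S\varphi|+|\nabla S\varphi|\le C\langle y\rangle^q\|\varphi\|_{\mathcal X_{q+1}}$. Hence $S$ is compact on $\mathcal X_{q+1}$.

Suppose that $I-S$ were injective, and therefore surjective. Any $\phi\in C_c^\infty$ could then be written as $\varphi-S\varphi$, with $\varphi=\phi+S\varphi$ locally Lipschitz and of polynomially bounded gradient. Let $u_0\ne0$ solve (3.1). Testing (3.1) with $\psi_\varphi$ gives $-\int\varphi\,du_0+\int S\varphi\,du_0=0$. Thus $\int\phi\,du_0=0$ for every $\phi$, which is a contradiction.

So there is $\varphi\ne0$ with $S\varphi=\varphi$. The function $J=J_\varphi$ is continuous and not identically zero. Choose $\mathsf Q$ and $\mathbf n$ so that $J(x)\cdot\mathbf n\ge c$ for $(x,y)\in\mathsf Q$.

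*Step 2: the field must move.* Let $p'$ be the density of $\pi'$, and let $f'$ be its field in the perturbed model. Write

$$u=p'-p,\qquad g=f'-f=\Xi u+g_1,\qquad g_1(x)=\int\chi(x,y)\,p'(y)\,dy.$$

Lemma A.1(d) gives

$$\|g_1\|_\infty\le Ch^{d+1},\qquad\int J\cdot g_1\ge ch^{2d+1}.\tag{C.1}$$

For any $\phi\in\mathcal X_m$, stationarity of $p'$ gives

$$\int\phi\,u=\int p'\,(\mathcal L_{f'}-\mathcal L_f)\psi_\phi.$$

Taking the supremum over the unit ball of $\mathcal X_m$ yields

$$\int\langle x\rangle^m|u|\le C_m\|g\|_\infty.\tag{C.2}$$

Now take $\phi=\varphi$. Expand the coefficients to first order in $g$, and use (C.2) to replace $p'$ by $p$. We obtain

$$\int\varphi\,u=\int J\cdot g+O(\|g\|_\infty^2)=\int(S\varphi)\,u+\int J\cdot g_1+O(\|g\|_\infty^2).$$

The terms linear in $u$ cancel, because $S\varphi=\varphi$. By (C.1), $\|g\|_\infty\ge ch^{d+1/2}$.

*Step 3: finitely many test functions detect the move.* By (A1), the components of $\xi(x,\cdot)$, $x\in\mathbb R^d$, form a precompact subset of the closure of $C_c^\infty$ in $\mathcal X_{q+1}$. Choose a finite $\varepsilon'$-net $\{\varphi_i\}\subset C_c^\infty$. By (C.1) and (C.2),

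$$\|g\|_\infty\le C\max_i\Big|\int\varphi_iu\Big|+C\varepsilon'\|g\|_\infty+Ch^{d+1},$$

with $C$ independent of $\varepsilon'$. Take $C\varepsilon'\le1/2$ and $h$ small. ∎

### C.2 Proof of Theorem 3.2

Divide $\mathsf Q$ into $n\asymp h^{-2d}$ open cubes of side $h$. Under $\theta$, an algorithm evaluates $\xi$ in at most $\min(T,n)$ of them. Some cube $\mathsf c$ is therefore visited with probability

$$\vartheta\le\mathbb E_\theta[\min(T,n)]/n.$$

Let $\theta'\in\mathcal N_\epsilon(\theta)$ be the model of Lemma C.1 for this cube. Run the algorithm on $\theta$ and $\theta'$ with the same random numbers. The two runs coincide unless $\mathsf c$ is visited.

(a) If $\vartheta<1$, the output law restricted to the event of no visit has mass $1-\vartheta$. It is dominated by $\pi$ and, by soundness, by a stationary distribution $\pi'$ of $\theta'$. Hence $\|p-p'\|_{L^1}\le2\vartheta$. In all cases, Lemma C.1 gives $\vartheta\ge ch^{d+1/2}$.

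With $s_d=\frac12+\frac1{4d}<1$, this reads $n^{s_d-1}\mathbb E_\theta[\min(T,n)]\ge c$. The variables $n^{s_d-1}\min(T,n)$ are bounded by $T^{s_d}$ and tend to zero almost surely. By dominated convergence, $T^{s_d}$ cannot be integrable.

(b) Suppose that (3.2) can be met for every $\varphi_i$, and run these estimators in succession. Then $\vartheta\le Ch^{2d}$. Hölder's inequality gives

$$ch^{d+1/2}\le\max_i|\pi_{\theta'}(\varphi_i)-\pi(\varphi_i)|\le C\vartheta^{1-1/\alpha}\le Ch^{2d(1-1/\alpha)}.$$

For $\alpha>4d/(2d-1)$, this fails as $h\to0$. ∎

### C.3 Proof of Corollary 4.1

Existence and uniqueness under (4.1) are proved in [27, Theorem 3.1]. Suppose that $\pi$ is degenerate, and take $\chi$ as in Lemma C.1 with $\epsilon$ small. The perturbed model still satisfies (4.1), with slightly changed constants, so it has a stationary distribution $\pi'$.

Couple the two stationary solutions $X,X'$ synchronously. The coefficients of $X'$ differ from $a_{\pi'},b_{\pi'}$ by at most $C\|g_1\|_\infty$. Itô's formula, (4.1), Young's inequality and the bound $\mathcal W_2(\pi,\pi')^2\le\mathbb E|X_t-X_t'|^2$ give

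$$\frac d{dt}\mathbb E|X_t-X_t'|^2\le-\frac{\lambda_1-\lambda_2}2\,\mathbb E|X_t-X_t'|^2+C\|g_1\|_\infty^2.$$

Letting $t\to\infty$ yields $\mathcal W_2(\pi,\pi')\le Ch^{d+1}$. This contradicts Lemma C.1 for small $h$. ∎

### C.4 Proof of Theorem 4.2

(a) The function $\Phi$ is odd, analytic and sublinear at infinity, and $\Phi'(0)=K/K_c$. The GHS inequality [15] states that $\Phi$ is concave on $[0,\infty)$ when the potential is even and has convex derivative on $[0,\infty)$, as it does here. By analyticity, $\Phi'$ is strictly decreasing there. For $K\le K_c$, the only fixed point is $0$. For $K>K_c$, the fixed points are $0$ and $\pm m_*$, with $\Phi'(0)>1>\Phi'(\pm m_*)$.

Let $u$ solve (3.1) at $p^m$, and put $\bar u=\int y\,du$. The measure $u-\bar u\,\partial_mp^m$ has mass zero and is annihilated by $\mathcal L_f^*$. Testing with solutions of the Poisson equation shows that it vanishes. Thus $u=\bar u\,\partial_mp^m$ and $\bar u=\bar u\,\Phi'(m)$. Conversely, if $\Phi'(m)=1$, then $\partial_mp^m$ solves (3.1). So degeneracy means $\Phi'(m)=1$, which occurs only at $K=K_c$.

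(b) Write $p=p^0$. We first show that $\Phi'''(0)<0$. Let $\mathsf g$ be the centred Gaussian density with the same variance as $p$. The function $\log(p/\mathsf g)$ is a strictly concave quadratic in $x^2$, and it is positive somewhere. If $t_1,t_2$ are its roots, then $\int(x^2-t_1)(x^2-t_2)(p-\mathsf g)<0$. Hence the fourth cumulant of $p$ is negative, and so is $\Phi'''(0)$. On bounded sets, it follows that

$$c\le\frac{m-\Phi(m)}{m^3}\le C.\tag{C.3}$$

*Two families of perturbations.* Let $1/h$ be an integer. For $1\le i\le1/h$, let $\chi_i$ be the tent function of height $h/2$ on $[(i-1)h,ih]$. Put

$$\chi(x,y)=\frac\epsilon h\sum_{i,j}s_{ij}\,\chi_i(x)\chi_j(y),\qquad s_{ij}\in\{-1,1\}.$$

Then $\|\chi\|_{\rm Lip}\le\epsilon$ and $|\chi|\le h$. Under $\mathbb P_\pm$, let the signs be independent with mean $\pm\lambda h$. Define

$$J(x)=\frac{2\beta K}{\sigma^2}\int_x^\infty y\,p(y)\,dy>0,\qquad\Sigma=\iint J(x)\chi(x,y)p(y)\,dx\,dy.$$

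The variable $\Sigma$ is a sum of $h^{-2}$ signs with positive coefficients of order $h^3$. Thus $\pm\mathbb E_\pm\Sigma\ge c\lambda h^2$, and the variance of $\Sigma$ is at most $Ch^4$.

Fix $\lambda$ large. For small $h$, with $\mathbb P_\pm$-probability at least $0.95$,

$$\pm\Sigma\ge h^2,\qquad\sup_x\Big|\int\chi(x,y)p(y)\,dy\Big|+\sup_y\Big|\int J(x)\chi(x,y)\,dx\Big|\le h^{1.4}.\tag{C.4}$$

The first bound follows from Chebyshev's inequality. For the second, apply Hoeffding's inequality and a union bound to the $2/h$ row and column sums, each of which has $1/h$ terms of size $O(h^2)$.

*The stationary means separate.* Assume (C.4). Let $p'$ be any stationary density of the perturbed model, with mean $m$, and put $g=\int\chi(\cdot,y)p'(y)\,dy$. The a priori bound gives $|m|\le C$. The function $g$ is supported in $[0,1]$, and

$$p'(x)\propto p(x)\exp\Big\{\frac{2\beta K}{\sigma^2}\Big(mx+\int_0^xg\Big)\Big\}.$$

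Taylor expansion gives $\|p'-p\|_{L^1}\le C(|m|+\|g\|_\infty)$ and

$$m=\Phi(m)+\int Jg+O\big(\|g\|_\infty(|m|+\|g\|_\infty)\big).$$

From (C.4) we obtain $\|g\|_\infty\le C(h^{1.4}+h|m|)$ and $\int Jg=\Sigma+O(h^{1.4}(|m|+\|g\|_\infty))$. By Young's inequality,

$$|m-\Phi(m)-\Sigma|\le C(h^{1.4}|m|+hm^2+h^{2.8})\le\tfrac c2|m|^3+Ch^{2.1},$$

where $c$ is the constant in (C.3). Since $\pm\Sigma\ge h^2$, (C.3) forces $\pm m\ge c'h^{2/3}$ for small $h$.

*The families cannot be distinguished.* Stop the algorithm after $20n$ operations, returning $0$ if it has not finished. This changes its output with probability at most $0.05$. Each evaluation of the kernel reveals at most one new sign. The relative entropy between the transcripts under $\mathbb P_+$ and $\mathbb P_-$ is therefore at most $Cn\lambda^2h^2$.

Choose $h\asymp n^{-1/2}$ with a small enough constant. By Pinsker's inequality, the total variation distance between the transcripts is then at most $0.1$. Under one of the two priors, the output has the wrong sign, or is zero, with probability at least $0.45$.

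After removing the truncation event and the failure of (C.4), this probability is still at least $0.35$. On the remaining event, the output is at distance at least $c'h^{2/3}\asymp n^{-1/3}$ from every stationary mean. Some fixed choice of signs therefore gives the required model. ∎
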